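\documentclass[11pt, notitlepage]{article}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pol}{\mathcal{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{M\"untz-type Theorems for Online Learning of Smooth Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online learning, a hidden function must be predicted at inputs that an adversary chooses one at a time. Let $\F_q$ consist of the absolutely continuous $f:[0,1]\to\mathbb{R}$ with $\|f'\|_q\le 1$, and let $\opt_p$ be the least total $p^{\text{th}}$ power error that a learner can guarantee on a class. Xie proved that $\opt_p(\F_q)$ is finite for $p,q>1$, and that it is unchanged if the hidden function is known to be a polynomial. We ask which exponents make polynomials hard to learn. Let $\Pol_q(\Lambda)$ be the class of polynomials in $\F_q$ whose nonconstant terms have exponents in a set $\Lambda$.

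For $q>1$, we show that $\opt_p(\Pol_q(\Lambda))=\opt_p(\F_q)$ for all $p$ exactly under M\"untz's condition $\sum_{\lambda\in\Lambda}1/\lambda=\infty$. Finiteness of the error is decided by different series. The absolute error $\opt_1(\Pol_q(\Lambda))$ is finite if and only if $\sum_{\lambda\in\Lambda}(\log\lambda)^{q/(2q-2)}/\lambda<\infty$, and for $0<p<1$ the error is finite if and only if $\sum_{\lambda\in\Lambda}\lambda^{-p(q-1)/(q-p)}<\infty$. We obtain a complete characterization of the triples $(p,q,\Lambda)$ with finite error. For $p\le 1<q$, we also determine $1+\opt_p(\Pol_q(\Lambda))$ up to a factor independent of $\Lambda$.

\emph{Keywords:} online learning, smooth functions, M\"untz polynomials, worst-case error
\end{abstract}

\section{Introduction}

Suppose that a learner predicts the response of a device at a succession of settings, and sees the true response after each prediction. It knows that the response varies smoothly with the setting. It may also know something about the formula for the response, such as which powers of the setting can occur in it. If infinitely many powers are allowed, then no finite amount of data identifies the formula. It is therefore unclear whether this knowledge is worth anything when the settings are chosen by an adversary.

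We study this question in the model of Kimber and Long \cite{kl}, which was developed further in \cite{long, geneson, xie, gsw}. Confirming a conjecture of Geneson and Zhou \cite{geneson}, Xie \cite{xie} showed that if all powers are allowed, then the knowledge is worth nothing. That proof rests on the Weierstrass Approximation Theorem. By M\"untz's theorem, many powers can be deleted without harming approximation, so one may ask how many must be deleted before the learner benefits.

There turn out to be two thresholds. The learner begins to benefit exactly when M\"untz's condition fails. However, the adversary can continue to force unbounded absolute error until the exponents pass a second threshold, which depends on the smoothness constraint.

\subsection{Definitions}

Fix a class $\F$ of functions $f:[0,1]\to\mathbb{R}$. In trial $t=0,1,\ldots,m$, a deterministic algorithm $A$ receives $x_t\in[0,1]$, predicts $\hat y_t$, and is told $f(x_t)$. Its raw error is $e_t=|\hat y_t-f(x_t)|$. As in \cite{geneson, xie}, trial $0$ is free, and for $p>0$ and $\sigma=(x_0,\ldots,x_m)$ we write
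\[
\mathscr L_p(A,f,\sigma)=\sum_{t=1}^m e_t^p,\qquad
\opt_p(\F)=\inf_A\ \sup_{f\in\F,\ \sigma}\mathscr L_p(A,f,\sigma),
\]
where $\sigma$ ranges over input sequences of all finite lengths. The algorithm LININT of \cite{kl} interpolates linearly between the two previous inputs adjacent to $x_t$. If all previous inputs lie on one side of $x_t$, it predicts the value at the nearest one.

For $1\le q\le\infty$, let $\F_q$ be the class of absolutely continuous $f$ with $\|f'\|_q\le1$. Every such $f$ satisfies $\|f'\|_1\le 1$. For a set $\Lambda$ of positive integers, define
\[
\Pol_q(\Lambda)=\F_q\cap\operatorname{span}\bigl(\{1\}\cup\{x^\lambda:\lambda\in\Lambda\}\bigr).
\]
Thus $\Lambda=\{1,2,\ldots\}$ gives the class $\Pol_q$ of \cite{geneson, xie}, and $\Lambda=\{1,\ldots,m\}$ gives the class $\Pol_{q,m}$ of \cite{geneson}.

When $q>1$, let $r\in[1,\infty)$ satisfy $1/q+1/r=1$. When also $0<p\le1$, set
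\[
\theta=1-\frac pq,\qquad s=\frac{p}{r\theta}=\frac{p(q-1)}{q-p}.
\]
For $q=\infty$ this means $r=\theta=1$ and $s=p$. We have $0<s\le 1$ and $(1-s)\theta=1-p$. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ depending only on $p$ and $q$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Logarithms are natural.

\subsection{Exponents that Give Finite Error}

Kimber and Long \cite{kl} showed that $\opt_p(\F_q)$ is infinite if $p=1$ or $q=1$, and finite if $p>1$ and $q\ge2$. Geneson and Zhou \cite{geneson} added the range $p\ge2$, $q>1$, and Xie \cite{xie} proved finiteness for all $p,q>1$. For general classes, Attias et al.\ \cite{attias} described the optimal error in terms of scaled Littlestone trees, and Doron-Arad, Mehalel, and Mossel \cite{dmm} gave upper bounds through covering numbers. To our knowledge, the dependence on an infinite set of exponents has not been considered. Our main result settles finiteness for every such set.

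\begin{thm}\label{main}
Let $\Lambda$ be an infinite set of positive integers, let $p>0$, and let $1\le q\le\infty$. Then $\opt_p(\Pol_q(\Lambda))$ is finite if and only if $q>1$ and one of the following holds:
\begin{enumerate}
\item $p>1$;
\item $p=1$ and $\displaystyle\sum_{\lambda\in\Lambda}\frac{(\log\lambda)^{r/2}}{\lambda}<\infty$;
\item $p<1$ and $\displaystyle\sum_{\lambda\in\Lambda}\lambda^{-s}<\infty$.
\end{enumerate}
\end{thm}

The sufficiency of the first condition is the theorem of \cite{xie}. For finite $\Lambda$ the error is always at most $|\Lambda|$: after trial $0$, at most $|\Lambda|$ values fail to be determined linearly by earlier ones, and each of them is within $1$ of $f(x_0)$.

For example, take $q=2$. If $\Lambda$ is the set of squares, then the error is finite exactly when $p>2/3$. If $\Lambda=\{\lceil k(\log k)^\alpha\rceil:k\ge3\}$ with $\alpha\ge0$, then the polynomials cease to be dense in $C[0,1]$ when $\alpha>1$, but the absolute error is finite exactly when $\alpha>2$.

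\subsection{The Size of the Error}

Theorem \ref{main} comes from an estimate that is uniform in $\Lambda$. For $0<p\le1<q\le\infty$ and $\omega\ge1$, define
\[
\tau(\omega)=\sum_{\lambda\in\Lambda}\frac{\lambda}{(\lambda+\omega)^2},\qquad
\Psi(\omega)=\begin{cases}\omega^{1-s}&p<1,\\(1+\log\omega)^{r/2}&p=1,\end{cases}
\]
and
\[
V(\Lambda)=1+\int_1^\infty\min\{1,\tau(\omega)\}\,\Psi'(\omega)\,d\omega.
\]
Informally, $\tau(\omega)$ is the length of the interval next to $x=1$ on which the polynomials can oscillate freely at frequency $\omega$. The quantity $\Psi(n)^\theta$, which is $n^{1-p}$ or $\sqrt{1+\log n}$, is the order of the error that can be forced on $\F_q$ in $n$ trials.

\begin{thm}\label{order}
For $0<p\le1<q\le\infty$ and every set $\Lambda$ of positive integers,
\[
1+\opt_p(\Pol_q(\Lambda))\asymp V(\Lambda)^{\theta}.
\]
If $p<1$, then both sides are $\asymp\bigl(1+\sum_{\lambda\in\Lambda}\lambda^{-s}\bigr)^\theta$.
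\end{thm}

Geneson and Zhou \cite{geneson} proposed studying $\opt_p(\Pol_{q,m})$. A special case of Theorem \ref{order} gives its order of growth in this range of parameters.

\begin{cor}\label{degree}
For $1<q\le\infty$ and $m\ge2$, we have $\opt_1(\Pol_{q,m})\asymp\sqrt{\log m}$, and $\opt_p(\Pol_{q,m})\asymp m^{1-p}$ for $0<p<1$.
\end{cor}

\subsection{Exponents that Preserve the Error}

We also identify the sets $\Lambda$ to which the equality $\opt_p(\Pol_q)=\opt_p(\F_q)$ of \cite{xie} extends for all $p$.

\begin{thm}\label{muntz}
If $\sum_{\lambda\in\Lambda}1/\lambda=\infty$, then $\opt_p(\Pol_q(\Lambda))=\opt_p(\F_q)$ for all $p>0$ and $1\le q\le\infty$. Otherwise, for every $1<q\le\infty$,
\[
\lim_{p\to1^+}\frac{\opt_p(\Pol_q(\Lambda))}{\opt_p(\F_q)}=0.
\]
\end{thm}

For instance, it does not help the learner to know that every exponent is prime.

Our proofs draw on classical ideas about M\"untz spaces. When $\sum1/\lambda<\infty$, uniform limits of these polynomials are analytic in $(0,1)$, as shown by Clarkson and Erd\H{o}s \cite{ce} and Schwartz \cite{schwartz}; see \cite{be} for the associated Bernstein inequalities. Contour integration against Blaschke products, and duality with annihilating measures, are standard in this subject \cite{schwartz, lk, newman74, newman76}. We use them to prove a local growth bound and a local approximation bound. Both are governed by the same function $\tau$, and this is what makes the learner's and the adversary's guarantees match.

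\subsection{Order of Results}

Section \ref{upper} constructs a learner, giving the upper bound in Theorem \ref{order}. Section \ref{lower} proves an interpolation lemma and uses it to construct a matching adversary. In Section \ref{finite} we evaluate $V(\Lambda)$, treat $q=1$, and finish the proofs of Theorems \ref{main} and \ref{order} and Corollary \ref{degree}. Section \ref{compare} proves Theorem \ref{muntz}, and Section \ref{discussion} lists some remaining questions.

\section{An Upper Bound on $\opt_p(\Pol_q(\Lambda))$ for $p\le1$}\label{upper}

Throughout this section and the next, we assume that $0<p\le1<q\le\infty$ and $\sum_{\lambda\in\Lambda}1/\lambda<\infty$. We often use the variable $u=-\log x$, and we write $F(u)=f(e^{-u})$. For a polynomial $f$, the function $F$ is entire.

Our learner cuts $[0,1]$ into blocks. In each block it uses only the smoothness constraint at first, and it switches to interpolation of high degree once it has seen enough points there. The time of the switch is set by the following quantity.

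\begin{defin}
For $u>0$, let $R(u)=\min\{\omega\ge1:\tau(\omega)\le u\}$.
\end{defin}

The minimum exists because $\tau$ is continuous, is nonincreasing, and tends to $0$. The function $R$ is nonincreasing. We will also use that $\Psi$ is increasing, that $\Psi(1)=1$, and that $\Psi(ab)\le\Psi(a)\Psi(b)$ for $a,b\ge1$.

\begin{lem}\label{discretize}
For $c\in(0,1]$ and $\rho\in(0,1)$, we have
\[
c(1-\rho)\sum_{j\ge0}\rho^j\Psi(R(c\rho^j))\le V(\Lambda)\le\frac2\rho\sum_{j\ge0}\rho^j\Psi(R(c\rho^j)).
\]
\end{lem}

\begin{proof}
For $\omega\ge1$, we have $R(u)>\omega$ if and only if $u<\tau(\omega)$. By Tonelli's theorem, $V(\Lambda)=\int_0^1\Psi(R(u))\,du$. Split this integral at the points $c\rho^j$, and bound the nonincreasing integrand on each piece by its values at the endpoints.
\end{proof}

We first bound the growth of $F$ in the complex plane.

\begin{lem}\label{growth}
Let $f\in\Pol_q(\Lambda)$, $u>0$, and $\omega=R(u/32)$. Then $|F(\zeta)-F(u)|\le2e^{\omega u}$ for all complex $\zeta$ with $|\zeta-u|\le u/2$.
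\end{lem}

\begin{proof}
Write $F'(\zeta)=\sum_{\lambda\in\Lambda_0}b_\lambda e^{-\lambda\zeta}$ with $\Lambda_0\subseteq\Lambda$ finite. Its Laplace transform is the rational function $G(z)=\sum_{\lambda\in\Lambda_0}b_\lambda/(z+\lambda)$. Since $\int_0^\infty|F'|=\|f'\|_1\le1$, we have $|G|\le1$ on the imaginary axis. The function $G(z)\prod_{\lambda\in\Lambda_0}\frac{\lambda+z}{\lambda-z}$ has no pole in $\Re z\le0$ and vanishes at infinity, so the maximum principle gives
\[
|G(z)|\le\prod_{\lambda\in\Lambda_0}\left|\frac{\lambda-z}{\lambda+z}\right|\qquad(\Re z\le0).
\]
Let $\Gamma$ be the upward contour consisting of the segment $[-i\omega,i\omega]$ and the two rays $z=-v\pm i(\omega+v)$, $v\ge0$. On these rays,
\[
\left|\frac{\lambda-z}{\lambda+z}\right|^2=1+\frac{4v\lambda}{(\lambda-v)^2+(\omega+v)^2}\le1+\frac{8v\lambda}{(\lambda+\omega)^2},
\]
and hence $|G(z)|\le e^{4v\tau(\omega)}\le e^{vu/8}$.

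Let $|\zeta-u|\le u/2$. Then $|\Im\zeta|\le u/2$ and $\Re\zeta-|\Im\zeta|\ge u/4$. It follows that $|e^{z\zeta}|\le e^{\omega u/2-vu/4}$ whenever $\Re z=-v\le0$ and $|\Im z|\le\omega+v$. We may therefore close $\Gamma$ by a vertical segment far to the left, and the residue theorem gives $F'(\zeta)=\frac1{2\pi i}\int_\Gamma G(z)e^{z\zeta}\,dz$. Thus
\[
|F'(\zeta)|\le\frac{e^{\omega u/2}}{2\pi}\left(2\omega+2\sqrt2\int_0^\infty e^{-vu/8}\,dv\right)=\frac{e^{\omega u/2}}{\pi}\left(\omega+\frac{8\sqrt2}{u}\right).
\]
Integrating from $u$ to $\zeta$ gives $|F(\zeta)-F(u)|\le e^{\omega u/2}(\omega u+2)\le2e^{\omega u}$.
\end{proof}

Consequently, interpolation near $u$ becomes very accurate after about $\omega u$ points, wherever those points are placed.

\begin{lem}\label{lagrange}
With $f,u,\omega$ as in Lemma \ref{growth}, let $u_1,\ldots,u_n\in[u,9u/8]$ be distinct, where $n\ge1$. If $L$ is the polynomial of degree less than $n$ that agrees with $F$ at these points, then $|F-L|\le3e^{\omega u-n}$ on $[u,9u/8]$.
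\end{lem}

\begin{proof}
For $u^*\in[u,9u/8]$, Hermite's remainder formula, applied to $F-F(u)$, reads
\[
F(u^*)-L(u^*)=\frac1{2\pi i}\oint_{|\zeta-u|=u/2}\frac{F(\zeta)-F(u)}{\zeta-u^*}\prod_{k=1}^n\frac{u^*-u_k}{\zeta-u_k}\,d\zeta.
\]
The circle is at distance $3u/8$ from the interval, and $|u^*-u_k|\le u/8$. By Lemma \ref{growth}, the right side has modulus at most $\frac43\cdot2e^{\omega u}\cdot3^{-n}$.
\end{proof}

Next we handle the early trials in a block. Let the \emph{basic rule} be LININT if $p=1$, and let it predict the value at a nearest previous input if $p<1$. Bounds of the following order were obtained by Long \cite{long} for $p=1$, $q\ge2$, and by Geneson and Zhou \cite{geneson} for $p<1$, $q=\infty$. We need all $q>1$.

\begin{lem}\label{horizon}
Let $f\in\F_q$, and let $x_0,\ldots,x_n$ be distinct points of an interval $D\subseteq[0,1]$, where $n\ge1$. The errors of the basic rule satisfy
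\[
\sum_{t=1}^ne_t^p\lesssim|D|^{p/r}\,\Psi(n)^\theta\,\|f'\|_{L^q(D)}^p.
\]
\end{lem}

\begin{proof}
By rescaling inputs and outputs, we may assume that $D=[0,1]$ and $\|f'\|_q=1$.

Suppose that $p<1$. Let $J_t$ be the interval between $x_t$ and the previous input used by the rule. For $k\ge0$, let $S_k$ be the set of $t$ with $2^{-k-1}<|J_t|\le2^{-k}$. The inputs indexed by $S_k$ are more than $2^{-k-1}$ apart. Hence $|S_k|\le\min\{n,2^{k+1}\}$, and no point lies in more than four of the intervals $J_t$, $t\in S_k$. Since $e_t\le|J_t|^{1/r}\|f'\|_{L^q(J_t)}$, H\"older's inequality gives
\[
\sum_{t=1}^ne_t^p\le4\sum_{k\ge0}2^{-kp/r}\min\{n,2^{k+1}\}^\theta\lesssim n^{\theta-p/r}=n^{1-p},
\]
where we used $\theta>p/r>0$.

Now suppose that $p=1$. On a trial where all previous inputs lie on one side of $x_t$, the error is the absolute increment of $f$ over the interval joining $x_t$ to the nearest of them. These intervals have disjoint interiors, so such trials contribute at most $1$. Put $h_t=0$ for these trials. On any other trial, let $x_t-a$ and $x_t+b$ be the adjacent previous inputs, and put
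\[
h_t=\frac{b}{a+b}\mathbf 1_{(x_t-a,\,x_t)}-\frac{a}{a+b}\mathbf 1_{(x_t,\,x_t+b)}.
\]
Then $f(x_t)-\hat y_t=\int f'h_t$. So for suitable signs, the total error is at most $1+\|\sum_t\pm h_t\|_{r}$.

The functions $\pm h_t$ are martingale differences on $[0,1]$ with respect to the partitions cut out by $x_0,\ldots,x_t$. Let $\bar r=\max\{r,2\}$. Burkholder's inequality \cite{burkholder} for martingale differences states that
\[
\Bigl\|\sum_t\pm h_t\Bigr\|_{\bar r}\le C_{\bar r}\Bigl\|\Bigl(\sum_th_t^2\Bigr)^{1/2}\Bigr\|_{\bar r}.
\]
Let $\ell_t(x)$ be the length of the interval containing $x$ in the $t^{\text{th}}$ partition. Almost everywhere,
\[
h_t^2\le|h_t|\le1-\ell_t/\ell_{t-1}\le\log(\ell_{t-1}/\ell_t),
\]
so $\sum_th_t^2\le\log(1/\ell_n)$. The last partition has at most $n+2$ intervals, so for each $y\ge0$ the set where $\log(1/\ell_n)>\log(n+2)+y$ has measure at most $e^{-y}$. The right side of Burkholder's inequality is therefore $\lesssim\sqrt{1+\log n}$.
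\end{proof}

We now combine the two methods of prediction.

\begin{thm}\label{upperthm}
There is a learner whose total $p^{\text{th}}$ power error on $\Pol_q(\Lambda)$ is $\lesssim V(\Lambda)^\theta$. Even if $V(\Lambda)=\infty$, for each $y<1$ its total error on input sequences in $[0,y]$ is bounded by a constant depending only on $p,q,\Lambda,y$.
\end{thm}

\begin{proof}
For $j\in\mathbb Z$, define
\[
a_j=(9/8)^j,\quad D_j=\{x:a_j\le-\log x<a_{j+1}\},\quad R_j=R(a_j/32),\quad N_j=\lceil a_jR_j\rceil+|j|.
\]
The \emph{blocks} are the intervals $D_j$ together with $\{0\}$ and $\{1\}$. Repeated inputs are answered from memory, so we assume that the inputs are distinct. Suppose that the block containing $x_t$ has $n$ previous inputs. The learner acts as follows.
\begin{enumerate}
\item If $n=0$, it predicts the value at a nearest previous input.
\item If the block is $D_j$ and $1\le n<N_j$, it applies the basic rule to the data in $D_j$.
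\item If the block is $D_j$ and $n\ge N_j$, it interpolates the data in $D_j$ by a polynomial in $u=-\log x$ of degree less than $n$, and predicts the value of that polynomial.
\end{enumerate}

On a trial of the first kind, $e_t\le d_t^{1/r}$, where $d_t$ is the distance to the nearest previous input. For $k\ge1$, the inputs of such trials with $d_t>2^{-k}$ lie in distinct blocks and are more than $2^{-k}$ apart. At most two of them lie outside $[2^{-k},1-2^{-k}]$, and this interval meets $O(k)$ blocks. These trials therefore contribute $\lesssim\sum_{k\ge1}k2^{-kp/r}\lesssim1$.

On a trial of the third kind, Lemma \ref{lagrange} gives $e_t\le3e^{-|j|-(n-N_j)}$. Each pair $(j,n)$ occurs at most once, so these trials also contribute $\lesssim1$.

By Lemma \ref{horizon} and H\"older's inequality, trials of the second kind contribute
\begin{equation}\label{blocksum}
\lesssim\sum_j|D_j|^{p/r}\Psi(N_j)^\theta\|f'\|^p_{L^q(D_j)}\le\Bigl(\sum_j|D_j|^s\Psi(N_j)\Bigr)^\theta,
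\end{equation}
where the sums run over the blocks that are visited. We have $|D_j|\le a_je^{-a_j}$ and $N_j\le2\max\{a_jR_j,|j|+1\}$. For $j\le0$, the definition of $\Psi$ shows that $a_j^s\Psi(a_jR_j)\le a_j\Psi(R_j)$ whenever $a_jR_j\ge1$. For $j>0$, we have $R_j\le R_0$. Hence
\[
|D_j|^s\Psi(N_j)\lesssim
\begin{cases}
a_j\Psi(R_j)+a_j^s\Psi(|j|+1)&j\le0,\\
(a_je^{-a_j})^s\bigl(\Psi(a_j)\Psi(R_0)+\Psi(j+1)\bigr)&j>0.
\end{cases}
\]
The terms with $j>0$ sum to $\lesssim\Psi(R_0)$, which is finite. The whole sum is thus $\lesssim\sum_{j\le0}a_j\Psi(R_j)$, and this is $\lesssim V(\Lambda)$ by Lemma \ref{discretize}. This proves the first claim. If the inputs lie in $[0,y]$, then only a fixed finite set of indices $j\le0$ can occur in \eqref{blocksum}, which proves the second.
\end{proof}

\section{A Matching Lower Bound}\label{lower}

The adversary will play separate games on disjoint intervals approaching $u=0$, using a finer grid in each interval than in those farther away. The difficulty is that a single polynomial must agree exactly with all of its answers, with a norm bound independent of the number of games. We first approximate one bump for each grid cell, and then correct all the approximation errors at once.

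\begin{lem}\label{approx}
Suppose that $0<T\le1/2$, $\omega\ge1/T$, and $\tau(\omega)\ge2T$. Let $\chi$ be a real smooth function with compact support in $(0,T)$, and put $\tilde\chi(u)=e^u\chi(u)$. Let $v(u)=\int e^{i\nu u}\,d\rho(\nu)$ be real-valued, where $\rho$ is a complex measure on $[-\omega/2,\omega/2]$ of total variation $\|\rho\|$. Then for each integer $N\ge2$, there is a real linear combination $g$ of the functions $e^{-\lambda u}$, $\lambda\in\Lambda$, such that
\[
|g(u)-\chi(u)v(u)|\le2^N\|\rho\|\,\|\tilde\chi^{(N)}\|_1\,\omega^{1-N}e^{-u}\qquad(u\ge0).
\]
\end{lem}

\begin{proof}
Let $M=\{\lambda-1:\lambda\in\Lambda,\ \lambda\ge2\}$. It suffices to approximate $\tilde\chi v$ uniformly on $[0,\infty)$ by combinations of $e^{-\mu u}$, $\mu\in M$, and then multiply by $e^{-u}$. By the Hahn--Banach theorem in $C_0[0,\infty)$, the distance to their span is the supremum of $\int\tilde\chi v\,dm$ over real measures $m$ on $[0,\infty)$ of total variation at most $1$ that annihilate every $e^{-\mu u}$.

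Fix such an $m$, and let $H(z)=\int e^{-zu}\,dm(u)$. This function is continuous and bounded by $1$ on $\Re z\ge0$, is analytic in the interior, and vanishes on $M$. Dividing by finite Blaschke products shows that $|H(z)|\le\prod_{\mu\in M}|\frac{\mu-z}{\mu+z}|$. Also,
\[
\sum_{\mu\in M}\frac{\mu}{(\mu+\omega)^2}\ge\frac{\tau(\omega)-\omega^{-2}}2\ge\frac T2.
\]
For $|z|=\omega$ and $\Re z\ge0$, we obtain
\[
|H(z)|^2\le\prod_{\mu\in M}\left(1-\frac{4\mu\Re z}{|\mu+z|^2}\right)\le\exp\left(-4\Re z\sum_{\mu\in M}\frac{\mu}{(\mu+\omega)^2}\right)\le e^{-2T\Re z}.
\]
Let $\Gamma$ be the imaginary axis with the segment $[-i\omega,i\omega]$ replaced by the right semicircle. Then $|H(z)|\le e^{-T\Re z}$ on all of $\Gamma$.

The function $W(z)=\int\tilde\chi(u)v(u)e^{zu}\,du$ is entire. Fourier inversion and Cauchy's theorem give
\[
\int\tilde\chi v\,dm=\frac1{2\pi}\int_{-\infty}^\infty W(iy)H(iy)\,dy=\frac1{2\pi i}\int_\Gamma W(z)H(z)\,dz.
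\]
For $z\in\Gamma$ and $|\nu|\le\omega/2$, we have $|z+i\nu|\ge|z|/2$. Integrating $\int\tilde\chi(u)e^{(z+i\nu)u}\,du$ by parts $N$ times therefore yields
\[
|W(z)|\le\|\rho\|\,\|\tilde\chi^{(N)}\|_1\,(2/|z|)^Ne^{T\Re z}.
\]
The exponential factors in the bounds for $W$ and $H$ cancel. Since $\int_\Gamma|z|^{-N}|dz|\le(\pi+2)\omega^{1-N}<2\pi\omega^{1-N}$, the result follows.
\end{proof}

We now describe the grids. Let $k_0\ge1$ be a sufficiently large integer, depending only on $s$. For $k\ge k_0$, put
\[
T_k=2^{-k},\qquad\omega_k=R(2T_k),\qquad Q_k=T_k\omega_k.
\]
Call $k\ge k_0$ \emph{good} if $Q_k\ge T_k^{-s}$. For good $k$ we have $\omega_k\ge1/T_k>1$, so $\tau(\omega_k)=2T_k$ by continuity. Moreover,
\begin{equation}\label{good}
Q_k\ge2^{sk_0}\ge1600,\qquad\omega_k\le Q_k^{1+1/s}.
\end{equation}

\begin{defin}
Fix a nonempty finite set $\mathcal G$ of good indices. For $k\in\mathcal G$, the \emph{core} $K_k$ is $[5T_k/8,7T_k/8]$. Let $n_k\ge2$ be the power of two with $Q_k/1600<n_k\le Q_k/800$. Divide $K_k$ into $n_k$ equal intervals, called \emph{core cells}. Their length $h_k$ satisfies
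\[
200\le h_k\omega_k<400.
\]
If $k<k'$ are consecutive elements of $\mathcal G$, call $[7T_{k'}/8,5T_k/8]$ the \emph{gap cell} of index $k$. It contains $[T_k/2,5T_k/8]$, so its length is between $h_k$ and $T_k$. The cells of both kinds tile an interval $K\subset(0,1/2)$.
\end{defin}

\begin{lem}\label{bumps}
For each cell $I$, there are a function $\psi_I$ supported in $(0,1/2)$ and a real linear combination $g_I$ of the functions $e^{-\lambda u}$, $\lambda\in\Lambda$, such that:
\begin{enumerate}
\item[(a)] $0\le\psi_I\le40$ and $\frac9{10}|I|\le\int_I\psi_I\le\int_0^\infty\psi_I\le|I|$;
\item[(b)] $\sum_{I\not\ni u}\psi_I(u)\le\frac1{10}$ for all $u\ge0$;
\item[(c)] $|g_I(u)-\psi_I(u)|\le\frac1{10}|I|e^{-u}$ for all $u\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix a smooth function $0\le\alpha\le1$ with compact support in $(1/2,1)$ that equals $1$ on $[5/8,7/8]$. Fix a smooth function $0\le\beta\le16$ with compact support in $(1/2,5/8)$ and integral $1$. We also use the Fej\'er kernel
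\[
\phi(u)=\frac1{2\pi}\int_{-1/2}^{1/2}(1-2|\nu|)e^{i\nu u}\,d\nu=\frac{2(1-\cos(u/2))}{\pi u^2},
\]
which satisfies $\int_{\mathbb R}\phi=1$ and $0\le\phi(u)\le\min\{1/(4\pi),2/u^2\}$. Define
\[
\psi_I(u)=\begin{cases}
\alpha(u/T_k)\,h_k\omega_k\,\phi(\omega_k(u-m_I))&\text{if $I\subset K_k$ is a core cell with midpoint $m_I$},\\
\beta(u/T_k)\,|I|/T_k&\text{if $I$ is the gap cell of index $k$}.
\end{cases}
\]

For a gap cell, $\psi_I$ is supported in $I$ and has integral $|I|$. So (a) holds, and the cell contributes nothing to (b). For a core cell, $\psi_I\le400/(4\pi)<40$ and
\[
h_k\omega_k\,\phi(\omega_k(u-m_I))\le\frac{h_k^2}{100(u-m_I)^2}.
\]
The left side has integral $h_k$, and the right side has integral $h_k/25$ outside $I$. This gives (a). The functions $\alpha(u/T_k)$ have disjoint supports, so only one $k$ contributes to the sum in (b). That sum is at most $\frac2{100}\sum_{j\ge0}(j+\frac12)^{-2}=\frac{\pi^2}{100}<\frac1{10}$.

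For (c), apply Lemma \ref{approx} with $T=T_k$, $\omega=\omega_k$, and $N=\lceil3+1/s\rceil$. Take $\chi(u)$ to be $\alpha(u/T_k)$ or $\beta(u/T_k)$, and let $v$ be the remaining factor of $\psi_I$. In both cases $\|\rho\|\le40$ and $\|\tilde\chi^{(N)}\|_1\le C_NT_k^{1-N}$. By \eqref{good}, there is a constant $C$ depending only on $s$ such that
\[
e^u|g_I(u)-\psi_I(u)|\le CQ_k^{1-N}\le\frac{C}{Q_k\omega_k}\le C2^{-sk_0}h_k.
\]
Since $h_k\le|I|$, a sufficiently large $k_0$ gives (c).
\end{proof}

The next lemma plays the role of the exact interpolation lemma in \cite{xie}. Without density we can no longer interpolate on arbitrary finite sets at bounded cost, but we can do so at the endpoints of the cells.

\begin{lem}\label{interp}
Let $b$ be a real function on $[0,\infty)$ that is constant on the interior of each cell and zero outside $K$. There is a polynomial $f$, with nonconstant exponents in $\Lambda$, such that $\|f'\|_q\le100\|b\|_q$ and $f(e^{-u})=\int_0^ub$ at every endpoint $u$ of a cell.
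\end{lem}

\begin{proof}
Let $X$ be the finite-dimensional space of step functions $c=\sum_Ic_I\mathbf 1_I$, with the norm of $L^q(du)$. Since $|K|\le1$, we have $\|c\|_1\le\|c\|_q$. Let $E$ be the operator that replaces a function by its average on each cell and by zero outside $K$. It is a contraction from $L^q(du)$ to $X$. Put $Uc=\sum_Ic_I\psi_I$ and $Gc=\sum_Ic_Ig_I$, and split
\[
Uc=\sum_Ic_I\psi_I\mathbf 1_I+\sum_Ic_I\psi_I(1-\mathbf 1_I)=U_0c+U_1c.
\]
The operator $U_1$ has norm at most $1/10$ in $L^1$ by Lemma \ref{bumps}(a), and in $L^\infty$ by (b). By Schur's test it has norm at most $1/10$ in $L^q$. By (a), we have $\|U_0c\|_q\le40\|c\|_q$, and $EU_0$ is diagonal with entries in $[9/10,1]$. By (c),
\begin{equation}\label{close}
|Gc(u)-Uc(u)|\le\tfrac1{10}\|c\|_1e^{-u}\le\tfrac1{10}\|c\|_qe^{-u}.
\end{equation}
Together these give $\|EGc-c\|_q\le\frac3{10}\|c\|_q$. Hence $EG$ is invertible on $X$, and there is a $c\in X$ with $EGc=b$ and $\|c\|_q\le\frac{10}7\|b\|_q$.

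Let $F$ be the antiderivative of $Gc$ that vanishes at the left endpoint of $K$. Then $F(u)=f(e^{-u})$ for a polynomial $f$ of the required form. Since $EGc=b$, the functions $F$ and $\int_0^ub$ have the same increment over every cell, so they agree at all endpoints. Finally, $\|f'\|_q$ is the norm of $e^uGc(u)$ in $L^q$ of the probability measure $e^{-u}du$. Since $Uc$ is supported in $(0,1/2)$, inequality \eqref{close} gives
\[
\|f'\|_q\le e^{1/2}\|Uc\|_q+\tfrac1{10}\|c\|_q\le70\|c\|_q\le100\|b\|_q.\qedhere
\]
\end{proof}

On each core the adversary uses a strategy for Lipschitz functions. The following lemma is a variant of the lower bounds of Long \cite{long} for $p=1$ and of Geneson and Zhou \cite{geneson} for $p<1$. We include the proof because the inputs must lie on a prescribed grid.

\begin{lem}\label{game}
Let $n=2^\ell\ge2$, and suppose that the value $0$ has been revealed at both ends of $[0,1]$. Using only inputs that are multiples of $1/n$, an adversary can force total error $\gtrsim\Psi(n)^\theta$. Its answers agree with a $1$-Lipschitz function that vanishes at $0$ and $1$ and is linear between consecutive multiples of $1/n$.
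\end{lem}

\begin{proof}
For $p<1$, query each odd multiple of $1/n$ and answer whichever of $\pm1/n$ is farther from the prediction. Assign the value $0$ to the even multiples. The total error is at least $n^{1-p}/2$.

For $p=1$, let $\delta=1/\lceil\sqrt{2\ell}\rceil$. Start with $\varphi=0$ and proceed in stages $j=0,\ldots,\ell-1$. At the start of stage $j$, the function $\varphi$ is linear on each dyadic interval $I$ of length $2^{-j}$, with slope in $\delta\mathbb Z\cap[-1,1]$. For each such $I$ whose slope is not $\pm1$, query the midpoint $x$ and answer whichever of $\varphi(x)\pm\delta|I|/2$ is farther from the prediction. Then redefine $\varphi$ on $I$ by linear interpolation through the new point.

This changes the slopes on the two halves of $I$ by $\delta$ and $-\delta$ in some order. So it preserves the condition on the slopes and increases $\int(\varphi')^2$ by $\delta^2|I|$. Hence $\int(\varphi')^2\le\ell\delta^2\le1/2$ throughout, and the intervals with slope $\pm1$ always have total length at most $1/2$. Each stage therefore forces error at least $\delta/4$, and the total is at least $\ell\delta/4\gtrsim\sqrt{1+\log n}$.
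\end{proof}

It remains to divide the available norm among the cores.

\begin{thm}\label{lowerthm}
We have $1+\opt_p(\Pol_q(\Lambda))\gtrsim V(\Lambda)^\theta$.
\end{thm}

\begin{proof}
Fix a learner and a nonempty finite set $\mathcal G$ of good indices. Define
\[
w_k=|K_k|^s\Psi(n_k),\qquad w=\sum_{k\in\mathcal G}w_k,\qquad\gamma_k=\frac1{100}\left(\frac{w_k}{w|K_k|}\right)^{1/q}.
\]
The adversary works in the variable $u$ and presents the inputs $x=e^{-u}$. It first queries the endpoints of all cores and answers $0$. On each core $K_k$ it then plays the strategy of Lemma \ref{game} with $n=n_k$, mapping $[0,1]$ affinely onto $K_k$ and multiplying the values by $\gamma_k|K_k|$.

All queries are endpoints of cells. The answers agree with $\int_0^ub$ for a step function $b$ that is constant on cells, vanishes off the cores, and satisfies $|b|\le\gamma_k$ on $K_k$. Thus $\|b\|_q\le1/100$, and by Lemma \ref{interp} the answers agree with a member of $\Pol_q(\Lambda)$. Since $|K_k|^{p/r}\Psi(n_k)^\theta=w_k^\theta$, the total error is
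\[
\gtrsim\sum_{k\in\mathcal G}(\gamma_k|K_k|)^p\Psi(n_k)^\theta=100^{-p}\,w^{-p/q}\sum_{k\in\mathcal G}w_k^{p/q+\theta}=100^{-p}\,w^\theta.
\]

We have $w_k\gtrsim T_k\Psi(\omega_k)$. Indeed, for $p<1$ this follows from $n_k\asymp T_k\omega_k$, and for $p=1$ it follows from $\omega_k\le Q_k^2\le(1600n_k)^2$. Taking the supremum over $\mathcal G$ gives
\[
\opt_p(\Pol_q(\Lambda))\gtrsim\Bigl(\sum_{k\text{ good}}T_k\Psi(\omega_k)\Bigr)^\theta,
\]
which also holds if there are no good indices.

If $k\ge k_0$ is not good, then $\omega_k<2^{k(1+s)}$. So $T_k\Psi(\omega_k)$ is at most $2^{-ks^2}$ when $p<1$, and at most $2^{-k}(1+2k)^{r/2}$ when $p=1$. These terms sum to $\lesssim1$. Finally, Lemma \ref{discretize} with $c=2^{1-k_0}$ and $\rho=1/2$ gives $V(\Lambda)\lesssim\sum_{k\ge k_0}T_k\Psi(\omega_k)$, which completes the proof.
\end{proof}

\section{Characterizing Finite Error}\label{finite}

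From now on $\Lambda$ is an arbitrary set of positive integers. If $\sum1/\lambda=\infty$, then $\tau\equiv\infty$ and $V(\Lambda)=\infty$. We begin by comparing $V(\Lambda)$ with a series.

\begin{lem}\label{series}
For $0<p\le1<q\le\infty$, the quantity $V(\Lambda)$ is finite if and only if $\sum_{\lambda\in\Lambda}\Psi(\lambda)/\lambda<\infty$. If $p<1$, then $V(\Lambda)\asymp1+\sum_{\lambda\in\Lambda}\lambda^{-s}$.
\end{lem}

\begin{proof}
For every $\lambda\ge1$, we claim that
\begin{equation}\label{oneterm}
\int_1^\infty\frac{\lambda\,\Psi'(\omega)}{(\lambda+\omega)^2}\,d\omega\asymp\frac{\Psi(\lambda)}\lambda.
\end{equation}
The range $[1,2\lambda]$ contributes at least $(\Psi(2\lambda)-1)/(9\lambda)\gtrsim\Psi(\lambda)/\lambda$. In the other direction, $[1,\lambda]$ contributes at most $\Psi(\lambda)/\lambda$, and $[2^j\lambda,2^{j+1}\lambda]$ contributes at most $4^{-j}\Psi(2^{j+1})\Psi(\lambda)/\lambda$. Summing over $j\ge0$ proves \eqref{oneterm}.

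It follows that $V(\Lambda)\lesssim1+\sum\Psi(\lambda)/\lambda$. Conversely, suppose that $V(\Lambda)$ is finite. Then $\tau(1)$ is finite, and $\tau\le\max\{1,\tau(1)\}\min\{1,\tau\}$. So $\int_1^\infty\tau\Psi'$ is finite, and the series converges by \eqref{oneterm}.

For the uniform lower bound when $p<1$, keep only the terms of $\tau(\omega)$ with $\omega\le\lambda<2\omega$. There are at most $2\omega$ of them, and each lies between $1/(4\lambda)$ and $1/(4\omega)$. Their sum is thus at most $\min\{1,\tau(\omega)\}$. Integrating gives
\[
V(\Lambda)\ge1+\sum_{\lambda\in\Lambda,\ \lambda\ge2}\frac{\Psi(\lambda)-\Psi(\lambda/2)}{4\lambda}\gtrsim1+\sum_{\lambda\in\Lambda}\lambda^{-s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{order}]
If $\sum1/\lambda<\infty$, combine Theorems \ref{upperthm} and \ref{lowerthm}. Otherwise, $V(\Lambda\cap[1,m])\to\infty$ as $m\to\infty$ by monotone convergence. Applying Theorem \ref{lowerthm} to these finite subsets shows that both sides are infinite. The formula for $p<1$ follows from Lemma \ref{series}.
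\end{proof}

\begin{proof}[Proof of Corollary \ref{degree}]
Let $\Lambda=\{1,\ldots,m\}$. For $1\le\omega\le m$, the terms with $\lambda\le\omega$ give $\tau(\omega)\ge1/16$. For $\omega\ge m$, we have $\tau(\omega)\le m^2/\omega^2$. Splitting the integral at the points $2^jm$ gives $V(\Lambda)\asymp\Psi(m)$. Also $\opt_p(\Pol_{q,m})\ge1$, because the class contains $x$ and $-x$. Now apply Theorem \ref{order}.
\end{proof}

When $q=1$, no amount of sparsity gives finite error. The reason is that widely separated monomials behave like step functions with different jump points.

\begin{lem}\label{qone}
If $\Lambda$ is infinite, then $\opt_p(\Pol_1(\Lambda))=\infty$ for every $p>0$.
\end{lem}

\begin{proof}
Let $n=2^\ell$ and $z_0=0$. For $k=1,\ldots,n$, choose $\mu_k\in\Lambda$ with $z_{k-1}^{\mu_k}\le1/8$, and then choose $z_k\in(z_{k-1},1)$ with $z_k^{\mu_k}\ge7/8$. The $n\times n$ matrix $M_{jk}=z_j^{\mu_k}-z_{j-1}^{\mu_k}$ has nonnegative entries, column sums at most $1$, and diagonal entries at least $3/4$. As an operator on $\ell^1$ it is within $1/2$ of the identity, so it has an inverse of norm at most $2$.

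For each $j$, we can therefore find $c$ with $\|c\|_1\le1$ such that $Mc$ is half the $j^{\text{th}}$ standard basis vector. The polynomial $f_j=\sum_kc_kx^{\mu_k}$ belongs to $\Pol_1(\Lambda)$, equals $0$ at $z_0,\ldots,z_{j-1}$, and equals $1/2$ at $z_j,\ldots,z_n$. After querying $z_0$, the adversary performs a binary search on $j$, each time answering whichever of $0$ and $1/2$ is farther from the prediction. This forces total error at least $\ell\,4^{-p}$, and $\ell$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{qone} covers $q=1$. For $p,q>1$, we have $\opt_p(\Pol_q(\Lambda))\le\opt_p(\F_q)<\infty$ by \cite{xie}, using $\F_\infty\subseteq\F_2$ when $q=\infty$. The remaining cases follow from Theorem \ref{order} and Lemma \ref{series}.
\end{proof}

\section{Comparing $\Pol_q(\Lambda)$ with $\F_q$}\label{compare}

The first half of Theorem \ref{muntz} follows the plan of \cite{xie}: pass from approximation to exact interpolation, and then rescale. In place of the Weierstrass Approximation Theorem, we use the following result.

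\begin{thm}[M\"untz \cite{muntz}]\label{classical}
For a set $M$ of positive integers, the span of $\{1\}\cup\{x^\mu:\mu\in M\}$ is dense in $C[0,1]$ if and only if $\sum_{\mu\in M}1/\mu=\infty$.
\end{thm}

\begin{lem}\label{dense}
Suppose that $\sum_{\lambda\in\Lambda}1/\lambda=\infty$ and $1\le q\le\infty$. If $f$ is absolutely continuous and $\|f'\|_q<1$, then on any finite subset of $[0,1]$ it agrees with a member of $\Pol_q(\Lambda)$.
\end{lem}

\begin{proof}
We may take the subset to be $0=z_0<\cdots<z_m=1$. Let $Z$ be the span of the functions $x^{\lambda-1}$, $\lambda\in\Lambda$. By Theorem \ref{classical}, every continuous function vanishing at $0$ is a uniform limit of elements of $Z$. In particular, $Z$ is dense in $L^1[0,1]$. The map $Sg=(\int_{z_{j-1}}^{z_j}g)_{j=1}^m$ is a continuous surjection from $L^1[0,1]$ to $\mathbb R^m$. So $S(Z)$ is a dense subspace of $\mathbb R^m$, and hence is all of $\mathbb R^m$. Fix a linear right inverse $B:\mathbb R^m\to Z$.

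Let $\varphi$ be the step function obtained by averaging $f'$ over each $[z_{j-1},z_j]$. Then $S\varphi=Sf'$ and $\|\varphi\|_q<1$. Multiply $\varphi$ by continuous cutoffs with values in $[0,1]$ that vanish at the $z_j$ and tend to $1$ elsewhere, and approximate the products uniformly. This gives $g_n\in Z$ with $g_n\to\varphi$ in $L^1$ and $\|g_n\|_q\le\|\varphi\|_q+1/n$. The corrections $B(S\varphi-Sg_n)$ tend to $0$ uniformly. For large $n$, the function $g=g_n+B(S\varphi-Sg_n)$ thus satisfies $\|g\|_q\le1$ and $Sg=Sf'$. The required polynomial is $f(0)+\int_0^xg$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{muntz}]
Suppose that the series diverges, and let $0<c<1$. By Lemma \ref{dense}, every finite sequence of examples from $c\F_q$ is also a sequence of examples from $\Pol_q(\Lambda)$. Hence
\[
c^p\opt_p(\F_q)=\opt_p(c\F_q)\le\opt_p(\Pol_q(\Lambda))\le\opt_p(\F_q),
\]
and we let $c\to1$.

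Now suppose that the series converges. Fix $q>1$ and $y\in(0,1)$, and let $1<p\le2$. We run two learners separately. On inputs in $[0,y]$, use the learner of Theorem \ref{upperthm} for absolute error. Its raw errors sum to at most some $C_y\ge1$ that does not depend on $p$, so their $p^{\text{th}}$ powers sum to at most $C_y^2$. On inputs in $(y,1]$, use a rescaled learner for $\F_q$ that is within $1$ of optimal. Its total error is at most $(1-y)^{p/r}(\opt_p(\F_q)+1)$. One of these two learners may receive its first input after trial $0$. On that trial we predict $f(x_0)$, with error at most $1$. Therefore
\[
\opt_p(\Pol_q(\Lambda))\le C_y^2+2+(1-y)^{1/r}\opt_p(\F_q).
\]
The value $\opt_p(\F_q)$ is finite by \cite{xie}. It tends to infinity as $p\to1^+$, since it is at least $\opt_p(\F_\infty)$, which has order $(p-1)^{-1/2}$ by \cite{geneson}. So the upper limit of the ratio is at most $(1-y)^{1/r}$, and we let $y\to1$.
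\end{proof}

\section{Discussion}\label{discussion}

We have determined, for every set of exponents, when polynomials in $\F_q$ can be learned with finite error. Density is enough for the adversary, but it is more than the adversary needs. When $p=1$, it suffices to have grids that become fine enough on intervals that shrink to the single point $x=1$.

Several questions remain. Theorem \ref{muntz} gives no rate for the convergence of the ratio to $0$. It would be interesting to find the order of $\opt_{1+\delta}(\Pol_q(\Lambda))$ uniformly in $\delta$ and $\Lambda$, particularly for sets lying between the two thresholds. We have also made no attempt to optimize constants. Long \cite{long} found the leading constant for absolute error on $\F_2$ with a bounded number of trials, and one could seek the analogous constant for $\opt_1(\Pol_{2,m})$.

Finally, one can ask the same questions for trigonometric polynomials with frequencies in a prescribed set. Such a class is invariant under translation, so its difficulty cannot be concentrated near one point, and we would expect a different series to decide finiteness.

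\end{document}
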